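# The price of anarchy in minimum-time multi-robot motion planning: a gridlock threshold and a crowding toll

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the open-loop game in which $N$ robots, balls of diameter $\varepsilon$ in $\mathbb R^n$ with fully actuated first-order dynamics, minimize their own arrival times under hard collision constraints. Robots leave the workspace on arrival. For evenly spread starts and convex goals at least comparable in size to the spacing, in a bounded Lipschitz workspace, we prove the following. (i) If $N\varepsilon^{n-1}\to0$, every Nash equilibrium is asymptotically socially optimal. (ii) This scale is sharp. In an empty room with random goals and vanishing density, once $N\varepsilon^{n-1}$ exceeds a constant, equilibria of arbitrarily large cost exist with high probability. They are exact for shared goals and $n=2,3$, and approximate to any fixed accuracy for private goals and all $n\ge2$. (iii) If robots may withdraw for a large fine, an anonymous local toll makes the mean delay vanish in every Nash equilibrium, and after one pass of best responses, as long as $N\varepsilon^n(\log N)^{n/(n-1)}\to0$.

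## I. Introduction

Zhu, Otte, Chaudhari and Frazzoli [1] proposed to plan for a robot team by computing a Nash equilibrium in place of a social optimum. Each robot then solves a single-robot problem, with the other trajectories as moving obstacles. The value of this approach depends on how much worse than the optimum an equilibrium can be. For scalar costs, [1] shows that the best equilibrium is optimal. It records the price of anarchy as unknown and asks for mechanisms and algorithms that eliminate it.

The difficulty is that the robots interact through constraints. The usual argument compares an equilibrium with the deviations in which one player adopts its socially optimal strategy. Here those deviations collide with the other robots and are unavailable.

*Contributions.* We address both questions for minimum-time robots with fully actuated first-order dynamics, which leave the workspace on reaching a convex goal region.

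- Theorem III.1 bounds the price of anarchy by $1+O(\kappa^{1/(n+1)})$ when a parameter $\kappa$ of the instance, its *opacity*, is small. Obstacles and heterogeneous robots are allowed. For evenly spread instances, $\kappa=O(N\varepsilon^{n-1})$.
- Theorem III.2 shows that a sufficiently large constant value of $N\varepsilon^{n-1}$ already permits arbitrarily long gridlock, for random goals in an empty room. The equilibria are exact for shared goals in dimensions two and three, and approximate for private goals. Theorem III.3 gives exact equilibria with private goals for a designed instance in the open plane.
- Theorem IV.1 shows that a crowding toll, with an option to withdraw that nobody uses, makes all equilibria of evenly spread instances efficient up to a polylogarithmic factor from the packing limit.

For discs in a fixed room, selfish planning is thus reliable up to the scale $N\asymp\varepsilon^{-1}$. With the toll it is reliable up to the scale $\varepsilon^{-2}/\log^2(1/\varepsilon)$.

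*Literature review.* The closest work is by Zanardi et al. [2], who bound the price of anarchy of driving games by modeling proximity with polynomial congestion costs. In that model every deviation remains available, so the bounds do not cover hard constraints. Li and Vorobeychik [3] study the inefficiency of path planning games numerically. Hard capacities are known to allow arbitrarily bad equilibria in networks [4]. The path finding mechanisms of [5] address truthful reporting to a central planner. Constant-factor makespan guarantees for cooperative robots on obstacle-free grids appear in [6], [7].

Avoiding known trajectories is the subject of the offline lion-and-man problem [8], [9]. The size of a cross-section is the relevant scale there too, but the objective is survival, with no arrival times or incentives.

Several of our tools are classical. Random detours go back to [10], the potential function to [11], and summing deviation inequalities is the smoothness method [12]. Exponential prices with admission control come from online routing [13]. The local lemma was used to turn low congestion into conflict-free schedules in [14].

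## II. Problem formulation

Let $n\ge2$, and let $\mathcal X\subseteq\mathbb R^n$ be the closed set of positions allowed for a robot's center. Robot $i\in\{1,\dots,N\}$ starts at $a_i$, has a goal $G_i\subseteq\mathcal X$, and obeys
$$\dot\sigma_i(t)\in V_i(\sigma_i(t)),\qquad \sigma_i(t)\in\mathcal X .$$
Such paths are *admissible*. We write $B(x,r)$ for a closed ball.

**Assumption II.1.** There are $\theta\in(0,1]$, $\ell\in(0,\infty]$ and a finite $\rho\in(0,\ell]$ such that:

1. Each $V_i(x)$ is compact and convex, $B(0,\theta)\subseteq V_i(x)\subseteq B(0,1)$, and $V_i(x)\subseteq V_i(y)+B(0,|x-y|/\ell)$.
2. Some $(1/\ell)$-Lipschitz field $\nu:\mathcal X\to B(0,1)$ satisfies $B(x+h\nu(x),\theta h)\subseteq\mathcal X$ for all $x\in\mathcal X$ and all finite $h\in[0,\ell]$.
3. Each $G_i$ is compact and convex, and $B(g_i,\theta\rho)\subseteq G_i\subseteq B(g_i,\rho)$ for some $g_i$.

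Item 2 holds for $\mathbb R^n$ with $\ell=\infty$. It holds for the closure of a bounded Lipschitz domain by patching inward cone directions with a partition of unity. Goals may overlap. Throughout, $c$ and $C$ are positive constants that depend only on $n$ and $\theta$.

Robot $i$ is present during $[0,T_i]$, where $T_i\le\infty$ is the time of its first visit to $G_i$. A *plan* is a family of admissible paths with $|\sigma_i(t)-\sigma_j(t)|\ge\varepsilon$ whenever $i\ne j$ are both present. The starts are at least $\varepsilon$ apart. Let $d_i<\infty$ be the optimal time of robot $i$ alone, and let $D=\sum_i d_i>0$.

**Definition II.1 (Equilibrium).** A plan is a *$\delta$-equilibrium* if no robot $i$ can arrive before $T_i-\delta$ by changing only its own path and avoiding the others. A *Nash equilibrium* is a $0$-equilibrium. The *price of anarchy* POA is the supremum of $\sum_iT_i$ over Nash equilibria, divided by its infimum over plans.

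The infimum is at least $D$.

**Definition II.2 (Opacity).** The opacity $\kappa$ is the largest of
$$\max_i\sum_{j\ne i}\Big(\frac{\varepsilon}{|a_i-a_j|}\Big)^{n-1},\qquad \sup_x\sum_j\Big(\frac{\varepsilon}{\rho+|x-g_j|}\Big)^{n-1},\qquad \frac{\varepsilon^{n-1}D}{\ell^n}.$$

Up to a constant, the first sum is the total solid angle of the other robots as seen from $a_i$. The second is its analogue for goals.

**Definition II.3 (Spread instance).** Choose units with $\ell=1$, and let $s\le1$. An instance is *$s$-spread* if:

- $\operatorname{diam}\mathcal X$ and all $d_i$ are at most $1/\theta$;
- the starts are at least $s$ apart, and $\rho\ge\theta s$;
- every ball of radius $r\ge\rho$ contains $g_j$ for at most $(r/(\theta s))^n$ indices $j$.

A family of such instances with fixed $\theta$ is *evenly spread* if $N\asymp s^{-n}$.

For an $s$-spread instance, $N\le Cs^{-n}$ and
$$\sup_x\sum_j(\rho+|x-g_j|)^{1-n}\le Cs^{-n},\qquad \kappa\le C\varepsilon^{n-1}s^{-n}.\tag{1}$$
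Indeed, the terms with $\rho+|x-g_j|\in[r,2r)$ contribute at most $Crs^{-n}$. Sum this over $r=2^k\rho\le1$, and note that the remaining terms contribute at most $N$. The sum over starts is bounded in the same way.

### A. Primitives

*a) Compactness.* Extend each path by a constant after arrival. Any sequence of plans has a subsequence along which the paths converge locally uniformly and the arrival times converge in $[0,\infty]$. The limit paths are admissible because the $V_i$ are continuous with compact convex values [17]. Cutting each at its first visit to its goal gives a plan. Hence the minima taken below are attained.

In particular, Nash equilibria exist. Standing still is a plan, so we may take a largest set of robots that can all arrive in one plan and minimize their total arrival time. No robot inside or outside this set can then improve.

*b) Local lemma* [15]. Suppose that each of finitely many events has probability at most $1/8$ and is mutually independent of all but at most two of the others. Then with positive probability none occurs.

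*c) Grid routing* [7, Theorem 7]. Consider labeled robots on distinct vertices of an $m_1\times\dots\times m_n$ grid with all $m_k\ge3$. They can reach any other such placement in $C\sum_km_k$ synchronous steps. In each step a robot waits or traverses an edge, and no two robots swap or end at the same vertex. On a grid of mesh $2\varepsilon$, such steps keep centers at least $\sqrt2\,\varepsilon$ apart.

*d) Tubes.* A robot that accepts a small delay gains a whole tube of admissible paths. Put $K=14/\theta^3$. For a target arrival time $\tau>0$, let
$$m(t)=\min\{t,\ \tau-t+\rho,\ \ell\},\qquad 0\le t\le\tau .$$

**Lemma II.1 (Tube).** Let $0<\eta\le1/K$ and $\tau\ge(1+K\eta)d_i$. There is a curve $\bar x$ on $[0,\tau]$ such that, for every $\eta$-Lipschitz $z$ with $|z(t)|\le\eta m(t)$, the path $\bar x+z$ is admissible for robot $i$, starts at $a_i$ and ends in $G_i$.

*Proof.* Put $\omega=\eta/\theta$, $w=\omega m$ and $\lambda=2w(\tau)/(\theta\rho)\le1$. Follow an optimal solo path to its endpoint $y\in G_i$, and continue straight to $y'=y+\lambda(g_i-y)$ at speed $\theta$. The extension takes time at most $\lambda\rho/\theta\le2\omega\tau/\theta^2$. By convexity, $B(y',2w(\tau))\subseteq G_i$.

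The whole path has duration $\beta\tau$ with $\beta\le d_i/\tau+2\omega/\theta^2$. Since $d_i/\tau\le1-K\eta/2=1-7\omega/\theta^2$, we have $\beta+5\omega/\theta\le1$. Slow the path uniformly to a path $\gamma$ of duration $\tau$, and set $\bar x=\gamma+w\,\nu(\gamma)$.

The path $x=\bar x+z$ lies in $\mathcal X$ because $|z|\le\theta w$. As $|x-\gamma|\le2w$, it starts at $a_i$ and ends in $G_i$, and $V_i(\gamma)\subseteq V_i(x)+B(0,2\omega)$. Also $|\dot x-\dot\gamma|\le3\omega$ almost everywhere. Therefore
$$\dot x\in\beta V_i(x)+B(0,5\omega)\subseteq(\beta+5\omega/\theta)V_i(x)\subseteq V_i(x).\qquad\blacksquare$$

*e) Collision probability.*

**Lemma II.2.** Let $x$ be a random 1-Lipschitz path from $a_i$, and let $|a_i-a_j|\ge2\varepsilon$. The probability that $x$ collides with a fixed path $\sigma_j$ during $[t_1,t_2]$ is at most
$$\frac2\varepsilon\int_{[t_1-\varepsilon/2,\,t_2]\cap[0,T_j]}\mathbb P\big(|x(t)-\sigma_j(t)|<2\varepsilon\big)\,dt .$$

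*Proof.* The distance is 2-Lipschitz. A collision at time $t_0$ forces $t_0>\varepsilon/2$, and the distance is below $2\varepsilon$ throughout $[t_0-\varepsilon/2,t_0]$. Apply Markov's inequality to the time spent at distance below $2\varepsilon$. ∎

## III. Price of anarchy

This section shows that small opacity forces efficiency, and that bounded opacity does not prevent gridlock.

### A. Analysis below the threshold

Other robots cannot surround a start immediately, since their speed is bounded. They do have time to surround a goal. The main step is to charge the resulting delay to the time that the blocking robots spend in the workspace.

For a given plan, let $F(u)=\sum_j\min\{T_j,u\}$. With $r=\tau-t+\rho$, define the load on goal $i$ by
$$L_i(\tau)=\varepsilon^{n-1}\sum_j\int_0^{\min\{\tau,T_j\}}r^{-n}\,\mathbf 1\{|\sigma_j(t)-g_i|\le2r\}\,dt .$$

**Lemma III.1.** Let $\kappa\le4^{1-n}$ and $0<\eta\le1/K$. In a $\delta$-equilibrium, if $(1+K\eta)d_i<\tau<T_i-\delta$, then
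$$1\le C\eta^{-n}\big(\kappa+\varepsilon^{n-1}\ell^{-n}F(\tau)+L_i(\tau)\big).$$

*Proof.* The bound on $\kappa$ gives $\rho\ge4\varepsilon$ and $|a_i-a_j|\ge4\varepsilon$. Apply Lemma II.1 with $z(t)=\eta m(t)Z$, where $Z$ is uniform in $B(0,1)$. The resulting path $x$ must collide with another robot for every $Z$, since otherwise robot $i$ could arrive by time $\tau$.

The point $x(t)$ is uniform in a ball of radius $\eta m(t)$, so
$$\mathbb P\big(|x(t)-\sigma_j(t)|<2\varepsilon\big)\le(2\varepsilon/\eta)^n\,(t^{-n}+\ell^{-n}+r^{-n}).$$
By the speed bound, this event requires $|a_i-a_j|<2t+2\varepsilon$, and hence $t>|a_i-a_j|/4$. Since $x(\tau)\in G_i$, it also requires $|\sigma_j(t)-g_i|\le r+2\varepsilon\le2r$.

Sum Lemma II.2 over $j\ne i$. Use the first restriction to integrate $t^{-n}$, and the second to integrate $r^{-n}$. This gives the three stated terms. ∎

**Theorem III.1 (Efficiency).** Under Assumption II.1, there is $\kappa_0=\kappa_0(n,\theta)>0$ such that the following holds when $\kappa\le\kappa_0$. Every $\delta$-equilibrium with $\delta\le D/N$ satisfies
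$$\sum_iT_i\le\big(1+C\kappa^{1/(n+1)}\big)D+N\delta .$$
In particular, all robots arrive and $\mathrm{POA}\le1+C\kappa^{1/(n+1)}$. Every Nash equilibrium also satisfies
$$\max_iT_i\le\big(1+C\kappa^{1/(n+1)}\big)\max_id_i .$$

*Proof.* Put $\eta=\kappa^{1/(n+1)}$, and consider $u$ with $F(u)\le3D$. For $\tau\le u$, the first two terms in Lemma III.1 contribute at most $C\eta$, which is at most $1/2$ for small $\kappa_0$. Thus
$$L_i(\tau)\ge c\eta^n\quad\text{whenever }(1+K\eta)d_i<\tau<\min\{T_i-\delta,u\}.\tag{2}$$

In the integral defining $L_i$, we have $r\ge(\rho+|\sigma_j(t)-g_i|)/3$. Integrating over $\tau$ first gives
$$\sum_i\int_0^uL_i(\tau)\,d\tau\le\sum_j\int_0^{\min\{u,T_j\}}\sum_i\Big(\frac{3\varepsilon}{\rho+|\sigma_j(t)-g_i|}\Big)^{n-1}dt\le C\kappa F(u).$$
The intervals in (2) have total length at least $F(u)-N\delta-(1+K\eta)D$. Consequently
$$F(u)\le(1+C\eta)D+N\delta<3D .$$
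Since $F$ is continuous and $F(0)=0$, it never reaches $3D$. Letting $u\to\infty$ proves the first claim.

Now let $\delta=0$, and let $i$ be a robot that arrives last. Suppose that $T_i>(1+K\eta)d_i$, and choose $\tau$ strictly between these numbers with $T_i-\tau\le\rho$. Any robot $j$ present at a time $t\le\tau$ arrives by time $T_i$, so
$$|\sigma_j(t)-g_j|\le T_i-t+\rho\le2r .$$
It contributes to $L_i(\tau)$ only when $|g_i-g_j|\le4r$, and then $r\ge(\rho+|g_i-g_j|)/5$. Hence $L_i(\tau)\le C\kappa=C\eta^{n+1}$. This contradicts (2) for small $\kappa_0$. ∎

By (1), evenly spread instances with $N\varepsilon^{n-1}\to0$ have $\mathrm{POA}\to1$.

### B. Gridlock in an empty room

Let $\mathcal X=[0,3]^n$ and $V_i=B(0,1)$. Divide the room into $3^n$ closed unit cubes, called *zones*, and into $N=(3/s)^n$ closed *cells* of side $s$, where $1/s$ is an integer. One robot starts at the center of each cell. We consider two models.

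- *Shared goals* ($n\in\{2,3\}$): each robot independently receives a uniformly random zone.
- *Private goals* ($n\ge2$): the cells are assigned to the robots by a uniformly random bijection.

Every such instance is $s$-spread with $\theta$ depending only on $n$. Theorem III.1 therefore applies when $N\varepsilon^{n-1}$ is small.

**Theorem III.2 (Gridlock for random goals).** There is $\Lambda=\Lambda(n)$ with the following property. Let $s\to0$ and $\varepsilon/s\to0$ with $N\varepsilon^{n-1}\ge\Lambda$.

(a) For shared goals, with probability tending to one, there are Nash equilibria of arbitrarily large finite cost. Hence $\mathrm{POA}=\infty$.

(b) For private goals and any fixed $\delta>0$, with probability tending to one, there are $\delta$-equilibria of arbitrarily large finite cost.

*Proof.* We select *right-movers* starting in $1.1\le x_1\le1.2$ and *left-movers* starting in $1.8\le x_1\le1.9$. By time $t_0=0.65$ they will form walls in the planes $x_1=1.1$ and $x_1=1.9$, respectively. At that time a deviating right-mover has $x_1\le1.85$, and a deviating left-mover has $x_1\ge1.15$. Neither can have passed the opposite wall.

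*The unselected robots.* Those with $0.97<x_1<2.03$ first shift by $s/4$ in the second coordinate. They then move a distance $0.53$ along the first axis, to the left if $x_1\le1.5$ and to the right otherwise. All other robots wait meanwhile, so distances stay at least $s/4$. This clears the slab, inside which all later motion of the selected robots takes place.

The unselected robots can wait until the selected ones have left, and then finish one at a time. Indeed, the waiting robots exclude only small disjoint balls in the interior of the room. So the paths of the selected robots extend to a plan of finite cost. Among all extensions, choose one of least total cost. Each unselected robot then plays a best response. It remains to construct the walls and show that each wall alone prevents the members of the other from improving.

*Part (a).* Choose $a\in[1.2\varepsilon,1.3\varepsilon]$ with $3/a$ an integer. Divide the cross-section $[0,3]^{n-1}$ into cubes of side $a$. Let $P$ be their vertices and $P'$ their centers. Put
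$$r=a\sqrt{n-1}/2<\varepsilon,\qquad h=\sqrt{\varepsilon^2-r^2}.$$
Then $\operatorname{dist}(P,P')=r$, and every point of the cross-section is within $r$ of each set. Right-movers will occupy the sites $P$ and left-movers the sites $P'$.

A *column* is a row of cells parallel to the first axis. Assign each site to a column containing it. Each column receives at most $(2s/\varepsilon)^{n-1}$ sites of either kind.

By Chernoff's bound and a union bound, with probability tending to one, every column has at least $3^{-n}/(20s)$ robots that start in $1.1\le x_1\le1.2$ and whose goal is the zone at its right end. The mirror statement holds for left-movers. If $\Lambda\ge10\cdot18^n$, there are enough such robots to select one for each site from its own column.

After the slab is cleared, the selected robots move simultaneously and linearly, each within its cell and with $x_1$ fixed, to the lines through their sites. For two of them, the initial and final differences satisfy $|\Delta_0|\ge s$ and $|\Delta_1|\ge a$. Also $\Delta_0\cdot\Delta_1\ge0$, because the cells are the Voronoi cells of the starts. Their distance therefore stays at least $sa/\sqrt{s^2+a^2}\ge\varepsilon$. They then slide along their lines to the wall planes. All this ends by time $0.63+O(s)\le t_0$.

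The walls now wait for an arbitrary time. Next the right-movers advance until the gap is $h$. Both walls then move right until, at a time $T$, they are at $x_1=2$ and $x_1=2+h$. The right-movers have now arrived. The left-movers go left at unit speed and arrive at time $T+1+h$. There are no collisions, since $h^2+r^2=\varepsilon^2$.

Let $u(t)$ be the first coordinate of the left-movers. For $t_0\le t<T$, every point of the section $x_1=\min\{u(t),2\}$ is at distance less than $\varepsilon$ from a left-mover. By continuity, a deviating right-mover stays to the left of this section and cannot arrive before $T$.

Similarly, a deviating left-mover stays to the right of the right-movers during $[t_0,T]$. At time $T$ they exclude the whole slab $2\le x_1<2+h$. So it cannot arrive before $T+1+h$. This proves (a).

*Part (b).* Both walls use the same sites $P$, a maximal $\varepsilon$-separated subset of the cross-section. Every point of the cross-section is at distance less than $\varepsilon$ from $P$, so neither wall can be crossed.

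Partition the cross-section into large cubic patches of side $w\le0.1$, and these into small patches of side $v$. Here $w$ is small in terms of $n$, and $v$ is small in terms of $n$ and $\delta$. Let $\Gamma=2\varepsilon\mathbb Z^n$.

A wall can be dissolved onto $\Gamma$, on either side of its plane, in time $C\varepsilon$. To do so, color $P$ with $C$ colors so that sites of equal color are at least $10\sqrt n\,\varepsilon$ apart. Slide each color class along the first axis to its own layer of $\Gamma$. Then move each robot within its layer to a nearest grid point over its small patch. The reverse motion assembles the wall.

For a small patch $R$ in a large patch $R'$, count the robots that start in $[1.1,1.1+w]\times R'$ and whose goal cell lies in $[1.92,1.98]\times R$. This count is hypergeometric with mean at least $cw^nv^{n-1}N$. The number of patches is fixed, so with probability tending to one all counts exceed half their means. As $R$ contains at most $C(v/\varepsilon)^{n-1}$ sites, we can select a right-mover for each site once $\Lambda\ge Cw^{-n}$. This condition does not involve $\delta$. Select left-movers by reflection in $x_1=1.5$.

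After the slab is cleared, the right-movers step onto $\Gamma$ within their boxes $[1.1,1.1+w]\times R'$. They are rearranged by grid routing in each box, on a common clock, and assemble their wall. The left-movers do the same. This takes time $Cw\le0.1$, so it ends by $t_0$.

The walls wait for an arbitrary time and then advance to $x_1=1.5\mp v$, which they reach at a time $T$. They dissolve, and grid routing is applied in each box $[1.5-2v,1.5+2v]\times R$. In time $Cv$, it puts the right-movers to the right of $x_1=1.5$ and the left-movers to the left, each in the column of its goal. There is room for this. A column contains $3/s$ goals, and its interior has at least $cvs^{n-1}\varepsilon^{-n}\gg1/s$ grid points in each half of the box. All selected robots then move along the first axis at unit speed to their goals, without collisions.

A right-mover whose goal begins at $x_1=u$ arrives by time $T+Cv+u-1.5$. Any deviation stays behind the opposite wall until $T$, so it arrives no earlier than $T+u-1.5-v$. The gain is at most $\delta$ for small $v$. The left-movers are symmetric. ∎

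### C. Gridlock in the open plane

Exact gridlock needs neither a boundary nor shared goals. Let $\mathcal X=\mathbb R^2$ and $V_i=B(0,1)$. Suppose that the starts are $s$-separated and the goals are discs of radius $s/3$ with $s$-separated centers. Packing gives $\kappa\le C\sqrt N\varepsilon/s$. By Theorem III.1, $\mathrm{POA}\to1$ when $s/(\varepsilon\sqrt N)\to\infty$. This separation has the right order.

**Theorem III.3.** For infinitely many $N$ there is such an instance with $s\ge\varepsilon\sqrt N/90$ and Nash equilibria of arbitrarily large finite cost.

*Proof.* For a large integer $H$, put
$$N=2H^2,\qquad \alpha=2\pi/N,\qquad \varepsilon=2\sin(\alpha/2),\qquad s=1/(20H).$$
Robot $k$ moves on the ray at angle $k\alpha$. Let $e_k=s\,(k\bmod H)$. For even $k$, its start and goal center have radii $0.65+e_k$ and $2+e_k$. For odd $k$, they have radii $0.9+e_k$ and $0.55+e_k$. Two starts, or two goal centers, differ by at least $s$ in radius or $\pi/H$ in angle. So they are $s$-separated, and $s/\varepsilon\ge H/(20\pi)\ge\sqrt N/90$.

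All radii will stay above $0.54$, so robots of equal parity stay at least $1.08\sin\alpha\ge\varepsilon$ apart. An even robot at radius $r\le1$ is touched from outside by an adjacent odd robot at radius
$$f(r)=r\cos\alpha+\sqrt{\varepsilon^2-r^2\sin^2\alpha}.$$
The function $f$ is concave, with $f(0)=\varepsilon$, $f(1)=1$, $f'(0)=\cos\alpha$ and $f'(1)=-1$. Thus $|f'|\le1$, and $f(r)>r$ for $r<1$. Let $r_0\in(0.7,0.9)$ be the least solution of $f(r)=0.9$.

By time $0.05$, the even robots move to radius $0.7$ and the odd robots to radius $0.9$. After an arbitrary wait, the even robots move outward at unit speed to their goals. Their common radius $r(t)$ equals $r_0$ at a time $T$ and equals $1$ at a time $T'$. The odd robots wait until $T$, follow $f(r(t))$ until $T'$, and then move inward at unit speed. The last phase is collision-free because points at radii $1\pm t$ on adjacent rays have squared distance $\varepsilon^2+4t^2\cos^2(\alpha/2)$.

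During $[0.05,T]$, the distance from a point on an even ray to an adjacent odd robot is $\varepsilon$ at radius $r_0$ and $0.9\varepsilon$ at radius $0.9$. By convexity it is below $\varepsilon$ in between. Every direction is within angle $\alpha$ of an odd ray, so the odd robots exclude the whole annulus $r_0<|x|\le0.9$. A deviating even robot has radius at most $0.75$ at time $0.05$, and hence at most $r_0$ throughout $[0.05,T]$. It cannot arrive earlier than planned.

During $[0.05,T')$, every point of the circle of radius $r(t)$ is within $r(t)\varepsilon<\varepsilon$ of an even robot. A deviating odd robot is outside this circle at time $0.05$, and its goal is inside. It therefore has not arrived by $T'$, when its radius is at least $1$. It cannot arrive earlier either. ∎

## IV. Crowding toll

Gridlock needs walls, and walls need many robots in one place. This section prices such crowding, for $s$-spread instances under Assumption II.1.

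### A. Algorithm statement

Fix an accuracy $\eta$, and put
$$b=\eta^{n+2},\qquad p(k)=\eta(1+b)^k,\qquad M=s^{-n-1}.$$
The *districts* are the open balls of radius $\sqrt n\,s$ centered at the points $q\in s\mathbb Z^n$. For each district containing it, a robot pays $p(k)$ per unit time, where $k$ is the number of other robots there. Its cost is its arrival time plus its tolls. Alternatively it may *withdraw*: it never appears in the workspace and pays the fine $M$. Collisions remain forbidden. We call this the *tolled game*.

**One-pass algorithm.** Begin with all robots withdrawn. Take them in any order, and let each choose, once, an exact best response in the tolled game to its predecessors.

### B. Discussion

The toll depends only on $n$, $s$, $\eta$ and a local head count. The algorithm is prioritized planning [16] with this added cost, and it solves $N$ single-robot problems. The fine alone would not suffice, since without tolls the walls of Theorem III.2 can stand until any time $T\le M-2$.

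### C. Analysis

Assume from now on that
$$s\le\eta\le\eta_0,\qquad(\varepsilon/s)^{n-1}\log(1/s)\le\eta^{2n+3},\tag{3}$$
where $\eta_0=\eta_0(n,\theta)$ is sufficiently small. In particular, $\varepsilon\le s/4$.

Let $k_q(t)$ count the robots in district $q$, and let $\Psi(k)=\sum_{j=0}^{k-1}p(j)$. Then $p(k)=\eta+b\Psi(k)$. Define
$$W=\int_0^\infty\sum_q\Psi(k_q(t))\,dt,\qquad \Phi=W+\sum_{i\text{ not withdrawn}}T_i+M\cdot\#\{\text{withdrawn}\}.$$
A unilateral change alters $\Phi$ by exactly the change in that robot's cost. Districts are open, so Fatou's lemma makes $\Phi$ lower semicontinuous along the subsequences of Section II-A. Hence best responses exist, and $\Phi$ has a minimizer, which is a Nash equilibrium.

Fix a Nash equilibrium of the tolled game or an output of the algorithm. Let $J_i$ be the cost of robot $i$ in the first case, and its cost at the moment it chose in the second. In both cases
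$$J_i\le M,\qquad\Phi\le\sum_iJ_i .\tag{4}$$
For an equilibrium, the second inequality follows from $\Psi(k)\le kp(k-1)$. For the algorithm it is an equality. Moreover, if $y$ is admissible for robot $i$, runs from $a_i$ to $G_i$ in time $\tau$, and avoids all other robots of the final plan, then
$$J_i\le\tau+\int_0^\tau\sum_{q:\,|y(t)-q|<\sqrt n s}p(k_q(t))\,dt .\tag{5}$$

The next three lemmas show that crowds are small, that small crowds can be dodged locally, and that random deviations spread their load.

**Lemma IV.1.** At any time, a ball of radius $s$ contains at most $k_*=Cb^{-1}\log(1/s)$ robots.

*Proof.* Suppose it contains $k\ge1$ robots at time $t$. If $t<s$, they started in the concentric ball of radius $2s$, so $k\le C$. Otherwise they lie in that larger ball throughout $[t-s,t]$. It is covered by $C$ districts, so at each such time some district contains at least $k/C$ robots. By (4),
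$$s\eta(1+b)^{k/C-1}\le W\le NM\le Cs^{-2n-1}.$$
Take logarithms and use $\eta\ge s$. ∎

**Lemma IV.2.** Let $\tau\ge(1+K\eta)d_i+\eta$. Let $x=\bar x+\frac\eta2mZ$, with $\bar x$ from Lemma II.1 and any fixed $Z\in B(0,1)$. Then robot $i$ has an admissible path $y$ from $a_i$ to $G_i$, of duration $\tau$, that avoids all other robots and satisfies $|y-x|\le s/4$.

*Proof.* Split $[0,\tau]$ into equal intervals of length $h\in[\theta s/2,\theta s]$. Let $Z_1,Z_2,\dots$ be independent and uniform in $B(0,1)$. Let $\xi$ be piecewise linear, with $\xi(0)=0$ and $\xi(kh)=\eta hZ_k/4$. Then $\xi$ is $\eta/2$-Lipschitz, and
$$|\xi(t)|\le\tfrac\eta4\min\{t,h\}\le\tfrac\eta4m(t).$$
So Lemma II.1 applies to $y=x+\xi$, and $|y-x|\le s/4$.

Consider the event $|y(t)-\sigma_j(t)|<2\varepsilon$ for $j\ne i$. It is impossible for $t\le s/4$, because the starts are $s$ apart. For later $t$, some $Z_k$ has coefficient at least $c\eta s$ in $\xi(t)$, so the event has probability at most $C(\varepsilon/(\eta s))^n$. It also requires $|x(t)-\sigma_j(t)|\le s$, which at each time holds for at most $k_*$ robots.

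Let $E_k$ be the event that $y$ has a collision in the $k$th interval. Lemma II.2 and (3) give
$$\mathbb P(E_k)\le C\,\frac s\varepsilon\,k_*\Big(\frac{\varepsilon}{\eta s}\Big)^n\le C\eta^{-2n-2}(\varepsilon/s)^{n-1}\log(1/s)\le C\eta\le\frac18 .$$
The event $E_k$ depends only on the values of $\xi$ at the ends of its interval. By the local lemma, some choice avoids every $E_k$. ∎

For each $i$, draw $\tau_i$ uniformly from $(1+K\eta)d_i+[\eta,2\eta]$. Independently draw $Z$ uniformly from $B(0,1)$. Let $x_i$ be the corresponding path $x$ of Lemma IV.2, and put $A=\sqrt n+1$.

**Lemma IV.3.** For all $q$ and $t$,
$$\sum_i\mathbb P\big(t\le\tau_i,\ |x_i(t)-q|\le As\big)\le C\eta^{-n-1}.$$

*Proof.* Given $\tau_i\ge t$, the point $x_i(t)$ is uniform in a ball of radius $\eta m(t)/2$. With $r=\tau_i-t+\rho$, the conditional probability is therefore at most
$$C\eta^{-n}\Big(\frac{s}{s+m(t)}\Big)^n\le C\eta^{-n}s^n\big((s+t)^{-n}+1+r^{-n}\big).$$
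By the speed bound and $r\ge\rho\ge\theta s$, it vanishes unless $|q-a_i|\le t+As$ and $r\ge c(\rho+|q-g_i|)$.

At most $C((s+t)/s)^n$ starts meet the first condition, so the first term sums to at most $C\eta^{-n}$. So does the second, since $Ns^n\le C$. By the second condition, averaging $r^{-n}$ over $\tau_i$ gives at most $C\eta^{-1}(\rho+|q-g_i|)^{1-n}$. By (1), the third term sums to at most $C\eta^{-n-1}$. ∎

**Theorem IV.1 (Efficiency under the toll).** Consider an $s$-spread instance satisfying Assumption II.1 and (3). The tolled game has a Nash equilibrium. In every Nash equilibrium, and in every output of the one-pass algorithm, no robot withdraws and
$$\sum_iT_i\le D+C\eta N .$$
For Nash equilibria, the same bound holds with all tolls added to the left-hand side.

*Proof.* Existence was shown above. For each realization of $x_i$, apply (5) to the path given by Lemma IV.2. This yields
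$$J_i\le\tau_i+\int_0^{\tau_i}\sum_{q:\,|x_i(t)-q|\le As}\big(\eta+b\Psi(k_q(t))\big)\,dt .$$
The inner sum has at most $C$ terms. Take expectations and sum over $i$. Lemma IV.3 and $d_i\le1/\theta$ give
$$\sum_iJ_i\le D+C\eta N+Cb\eta^{-n-1}W=D+C\eta N+C\eta W .$$
On the other hand, $M\ge d_i$ and (4) give $\sum_iJ_i\ge\Phi\ge D+W$, and $W$ is finite. For small $\eta_0$ it follows that $W\le C\eta N$. Therefore
$$\Phi\le\sum_iJ_i\le D+C\eta N .$$
The right-hand side is at most $Cs^{-n}<M$, so nobody withdraws. Both claims follow. ∎

### D. Comparison

For evenly spread instances with $N\to\infty$ and $N\varepsilon^n(\log N)^{n/(n-1)}\to0$, condition (3) holds for some $\eta\to0$. Table I summarizes the price of anarchy in this range, assuming that the mean solo time $D/N$ is bounded below.

**Table I.** Price of anarchy with and without the mechanism.

| Regime | Original game | With toll and fine |
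|---|---|---|
| $N\varepsilon^{n-1}\to0$ | $1+o(1)$ | $1+o(1)$ |
| $N\varepsilon^{n-1}\ge\Lambda$ | $\infty$ with high probability in the room with shared goals, $n=2,3$ | $1+o(1)$ |

## V. Conclusions

For evenly spread, fully actuated minimum-time robots, the efficiency of equilibria is governed by their total cross-section $N\varepsilon^{n-1}$. When it is small, all equilibria are nearly optimal. When it is a large constant, gridlock is possible although the robots fill a vanishing fraction of the workspace. A local toll with an option to withdraw restores efficiency to within a polylogarithmic factor of the packing limit.

The threshold is located only up to constants, and the exponent $1/(n+1)$ is not claimed to be optimal. Open questions include exact gridlock for random private goals, removal of the logarithm in (3), second-order dynamics, and robots that remain parked at their goals.
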